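# A Short Proof of the Regret Bound for Personalizing Treatments with Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner facing strategic agents can learn a treatment rule by perturbing its coefficients and following the estimated gradient. Munro (2021) states that, for a $\sigma$-strongly concave objective with gradient bounded by $M$ and step size $\eta>1/\sigma$, time-weighted regret over a fixed horizon is at most $\eta M^2/2$ with probability tending to one as batches grow. We give a short, elementary proof. A global gradient bound is incompatible with strong concavity, so we prove a version with satisfiable hypotheses: payoffs have locally bounded second moments, and $M$ bounds the gradient at one explicit point behind each noiseless iterate. If $M$ bounds the gradient only at the iterates themselves, the bound becomes $\eta M^2$, and we show that this constant is optimal.

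Keywords: Design of Experiments, Gradient Methods, Regret

JEL Codes: C61, C90, D82

## 1 Introduction

When a price or a credit offer depends on data that people can manipulate, a change in the rule also changes the data. Munro (2021) proposes an experiment that accounts for this response without modeling it. Each of $n$ agents in a batch faces slightly perturbed coefficients. The planner regresses payoffs on the perturbations and moves the coefficients along the fitted slope.

The main result of that paper, its Theorem 2, concerns a $\sigma$-strongly concave objective $\Pi$ on $\mathbb R^k$ with $\|\nabla\Pi\|\le M$. It states that for a step size $\eta>1/\sigma$, a horizon $T$ and any $\beta\in\mathbb R^k$, the iterates $\hat\beta^t$ satisfy

$$\lim_{n\to\infty}\mathbb P\left[R_T(\beta)\le\frac{\eta M^2}{2}\right]=1,\qquad R_T(\beta)=\frac1T\sum_{t=1}^T t\big(\Pi(\beta)-\Pi(\hat\beta^t)\big).\tag{1}$$

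The argument given there rewrites the update through Fenchel conjugates, identifies it with online mirror descent, imports a regret lemma, and then tracks the estimation errors.

Read literally, the statement is true for a trivial reason: no strongly concave function on $\mathbb R^k$ has a bounded gradient (Proposition 1). That says nothing about the experiment, so we also prove (1) under hypotheses that can be met. We assume locally bounded second moments and use the gradient bound at only $T+1$ points. The proof has three steps.

1. By Chebyshev's inequality, the iterates converge to those of noiseless gradient ascent. No estimation error enters the regret calculation.
2. Clearing the denominator in the noiseless update and squaring bounds regret by $\eta$ times the largest squared gradient on the path.
3. A backward step, from $x$ to $x-\eta\nabla\Pi(x)$, at least doubles the length of the gradient. A bound $M$ at the backward points therefore gives a bound $M/2$ on the path.

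The same calculation gives Munro's corollary on the distance to the optimum, with its stated constant. We also show that some information from off the path is needed. If $M$ bounds the gradient only on an interval containing the iterates, then (1) can fail, even in dimension one.

Section 2 sets out the model, Section 3 states the results, and Appendix A contains the proofs. The proof of the regret bound occupies A.1–A.3.

**Literature Review** The experiment and its analysis in Munro (2021) build on Wager and Xu (2019) and on the mirror descent lemma of Orabona et al. (2014). We refer throughout to the version of February 2021. The published version, Munro (2025), uses a different experiment. Gradient estimation from random sign perturbations, and its analysis through bias and variance, go back to Spall (1992).

The closest earlier proof is that of Lacoste-Julien et al. (2012), who analyze the same step sizes by telescoping weighted squared distances. It is the shortest argument we know for a bound of this kind; see also Bubeck (2015, Theorem 3.9) and Habring (2026, Theorem 4.8). Our second step is their idea with the weights shifted by one. We do not claim that this step is new, or much shorter than theirs. Their result assumes unbiased gradient estimates and gives $\eta M^2$, so it does not by itself yield (1). The first and third steps close these two gaps. Grimmer and Li (2023) give a dual account of the same method. Zhu et al. (2026) find sharp constants for averaged iterates under related step sizes in unrestricted dimension.

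The conflict between strong concavity and globally bounded gradients is well known; see Grimmer (2017) and Nguyen et al. (2018). Our third step is a quantitative form of it, and follows from the standard monotonicity inequality for gradients.

## 2 Model and Experiment Design

We use the model of Munro (2021). An agent of type $\theta\sim G$ who is told the coefficients $\beta\in\mathbb R^k$ reports covariates $X=x(\beta,\theta)$. The agent then receives the treatment $W=w(X;\beta)$ and has outcome $Y=y(W,\theta)$, and the planner earns $\pi(W,Y)$. Only the composite of these maps matters here, so we write this payoff as $r(\beta,\theta)$. The objective is

$$\Pi(\beta)=\mathbb E_{\theta\sim G}\big[r(\beta,\theta)\big].$$

Norms are Euclidean, and a prime on a vector or matrix denotes its transpose.

**Example 1. Additive Noise**

Let $k=1$, $W=\beta$, $Y=f(W)+\theta$ and $\pi(W,Y)=Y$, where $\theta$ is a continuous random variable with mean zero. Then $\Pi=f$. Every continuously differentiable function on $\mathbb R$ is therefore the objective of a model that meets Munro's smoothness assumption. Both counterexamples below have this form.

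### 2.1 Optimizing the Treatment Rule

**Assumption 1.** $\Pi$ is differentiable and $\sigma$-strongly concave for some $\sigma>0$. That is, for all $x,z\in\mathbb R^k$,

$$\Pi(z)\le\Pi(x)+\nabla\Pi(x)'(z-x)-\frac\sigma2\|z-x\|^2.\tag{2}$$

Under Assumption 1, $\Pi$ has a unique maximizer $\beta^*$. Its gradient is continuous, because a differentiable concave function on $\mathbb R^k$ is continuously differentiable (Rockafellar, 1970, Corollary 25.5.1).

**Lemma 1.** Under Assumption 1, for all $x\in\mathbb R^k$ and $\eta>0$,

$$\big\|\nabla\Pi\big(x-\eta\nabla\Pi(x)\big)\big\|\ge(1+\eta\sigma)\,\|\nabla\Pi(x)\|.$$

**Assumption 2.** The function $\beta\mapsto\mathbb E[r(\beta,\theta)^2]$ is bounded on bounded sets.

Munro states no moment condition. Section 3.1 explains why one is needed once the hypotheses are made satisfiable.

**Algorithm 1: The Experiment of Munro (2021)**

Fix a starting point $\hat\beta^0$, a batch size $n$, a step size $\eta>0$, and a perturbation size $h=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1/2$. For $t=1,2,\dots$:

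1. Draw types $\theta_i\sim G$ and uniform sign vectors $\epsilon_i\in\{-1,1\}^k$ for $i=1,\dots,n$, independently of each other and of the past.
2. Observe the payoffs $\pi_i=r(\hat\beta^{t-1}+h\epsilon_i,\theta_i)$.
3. Compute the least squares slope $\hat\Gamma^t=\big(h^2\sum_i\epsilon_i\epsilon_i'\big)^{-1}h\sum_i\epsilon_i\pi_i$. If the matrix is singular, any value may be used.
4. Set $\hat\beta^t=\hat\beta^{t-1}+2\eta\hat\Gamma^t/(t+1)$.

The *noiseless path* runs the same update with exact gradients:

$$b_0=\hat\beta^0,\qquad g_t=\nabla\Pi(b_t),\qquad b_{t+1}=b_t+\frac{2\eta}{t+2}\,g_t\quad(t\ge0).\tag{3}$$

Its *backward points* are $z_t=b_t-\eta g_t$. Both sequences are deterministic and are used only in the analysis.

## 3 Theoretical Results

The first result removes the randomness from the problem. It does not require concavity.

**Theorem 1.** Suppose that $\Pi$ is continuously differentiable and Assumption 2 holds. For each fixed $t\ge1$, Algorithm 1 satisfies $\hat\Gamma^t\to_p g_{t-1}$ and $\hat\beta^t\to_p b_t$ as $n\to\infty$.

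The second result is the regret bound.

**Theorem 2.** Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\eta>1/\sigma$. Fix $T\ge1$ and $\beta\in\mathbb R^k$.

(a) If $L>0$ bounds $\|\nabla\Pi\|$ at $b_0,\dots,b_T$, then

$$\lim_{n\to\infty}\mathbb P\big[R_T(\beta)\le\eta L^2\big]=1.$$

(b) If $M>0$ bounds $\|\nabla\Pi\|$ at $z_0,\dots,z_T$, then

$$\lim_{n\to\infty}\mathbb P\big[R_T(\beta)\le\eta M^2/4\big]=1.$$

In particular, (1) holds in case (b).

The weights $t$ sum to $T(T+1)/2$, so (1) bounds the weighted average loss per period by $\eta M^2/(T+1)$. The inequality behind Theorem 2 also controls the last iterate.

**Corollary 1.** Under the conditions of Theorem 2(b),

$$\lim_{n\to\infty}\mathbb P\left[\|\beta^*-\hat\beta^T\|^2\le\frac{2\eta M^2}{\sigma T}\right]=1.$$

Finite values of $L$ and $M$ exist for every objective satisfying Assumption 1 and every horizon. If the noiseless path is bounded, then so are the backward points, by continuity of $\nabla\Pi$. The same $L$ and $M$ then serve for all $T$.

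### 3.1 Comparison with the Original Statement

Munro's hypothesis $\|\nabla\Pi\|\le M$ comes with no restriction on the domain, so it implies the gradient condition of Theorem 2(b). Adding Assumption 2 excludes no case of the original statement, for the following reason.

**Proposition 1.** Under Assumption 1, $\nabla\Pi$ is unbounded on $\mathbb R^k$. Hence Theorem 2 and Corollary 1 of Munro (2021), read with a global gradient bound, hold vacuously, with or without Assumption 2.

Once the gradient bound is local, Assumption 2 cannot simply be dropped. In Example 1, take $f(\beta)=-\sigma\beta^2/2$, and let $\theta$ be symmetric stable with index $p$, where $1<p<1/(1-\alpha)$. The part of $\hat\Gamma^1$ that comes from $f$ converges to $g_0$, by Theorem 1 applied without noise. The remaining part, $(nh)^{-1}\sum_i\epsilon_i\theta_i$, has the law of $n^{1/p+\alpha-1}\theta/c$, and the exponent is positive. So $|\hat\beta^1|$ and $R_1(\beta^*)$ diverge in probability.

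One might instead repair the original statement by asking for the gradient bound only on a region containing the iterates. The constant $1/2$ is then false, and Theorem 2(a) gives the right one.

**Theorem 3.** For every $\rho<1$, there are a model with $k=1$ satisfying Assumptions 1 and 2, a step size $\eta>1/\sigma$, a starting point, a horizon $T$ and a number $L>0$ with the following properties. The gradient of $\Pi$ is bounded by $L$ on an open interval containing $b_0,\dots,b_T$, and

$$\lim_{n\to\infty}\mathbb P\big[R_T(\beta^*)\le\rho\,\eta L^2\big]=0.$$

Munro's argument uses the gradient bound only at the iterates, so it cannot deliver the constant $1/2$ as written. A factor of two is lost in the first display of its Appendix A.2. The regularizer there has modulus $t(t+1)/(2\eta)$, for which the mirror descent term is $\eta\frac{t}{t+1}\|\hat\Gamma^t\|^2$ rather than $\frac\eta2\|\hat\Gamma^t\|^2$.

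## 4 Conclusion

For a strongly concave objective with locally bounded second moments, the large-batch regret bound for Munro's experiment follows from Chebyshev's inequality, one squared update, and monotonicity of the gradient. The constant depends on where the gradient is bounded. A bound $M$ at the backward points gives the stated $\eta M^2/2$ with room to spare. A bound $L$ on the path alone gives $\eta L^2$, and no smaller universal constant is possible.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Let $g=\nabla\Pi(x)$ and $z=x-\eta g$. Adding (2) to the same inequality with $x$ and $z$ exchanged gives

$$(\nabla\Pi(z)-g)'(x-z)\ge\sigma\|x-z\|^2.$$

Since $x-z=\eta g$, this says $\nabla\Pi(z)'g\ge(1+\eta\sigma)\|g\|^2$. The Cauchy–Schwarz inequality gives the claim. □

### A.2 Proof of Theorem 1

*Proof.* We use induction on $t$, starting from $\hat\beta^0=b_0$. Write $\hat\beta=\hat\beta^{t-1}$ and $b=b_{t-1}$, and suppose that $\hat\beta\to_p b$. Put

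$$S=\frac1n\sum_{i=1}^n\epsilon_i\epsilon_i',\qquad V=\frac1{nh}\sum_{i=1}^n\epsilon_i\pi_i.$$

By the law of large numbers $S\to_p I$, and $\hat\Gamma^t=S^{-1}V$ whenever $S$ is invertible.

Given $\hat\beta$, the summands of $V$ are i.i.d. The vectors in $\{-1,1\}^k$ sum to zero, so the conditional mean of $V$ is

$$m=2^{-k}\sum_{\epsilon}\epsilon\,\frac{\Pi(\hat\beta+h\epsilon)-\Pi(\hat\beta)}{h}\ \to_p\ 2^{-k}\sum_\epsilon\epsilon\epsilon'\,\nabla\Pi(b)=\nabla\Pi(b).$$

The limit follows from the mean value theorem and continuity of $\nabla\Pi$, since $h\to0$ and $\hat\beta\to_p b$.

On the event $\|\hat\beta-b\|\le1$, every $\hat\beta+h\epsilon_i$ lies within $1+c\sqrt k$ of $b$. Let $C$ bound the second moment of the payoff on that ball. On this event $\mathbb E[\|V-m\|^2\mid\hat\beta]\le kC/(nh^2)$. Since $nh^2\to\infty$, Chebyshev's inequality gives, for every $a>0$,

$$\mathbb P\big[\|V-m\|>a\big]\le\mathbb P\big[\|\hat\beta-b\|>1\big]+\frac{kC}{a^2nh^2}\to0.$$

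Hence $\hat\Gamma^t\to_p g_{t-1}$, and the update rule gives $\hat\beta^t\to_p b_t$. □

### A.3 Proof of Theorem 2

*Proof.* Let $e_t=b_t-\beta^*$ and $\Delta_t=\Pi(\beta^*)-\Pi(b_t)\ge0$. By (2) and $\sigma>1/\eta$,

$$g_t'e_t\le-\Delta_t-\frac{\|e_t\|^2}{2\eta}.$$

The update (3) reads $(t+2)e_{t+1}=(t+2)e_t+2\eta g_t$. Square it and insert this bound:

$$(t+2)^2\|e_{t+1}\|^2\le t(t+2)\|e_t\|^2-4\eta(t+2)\Delta_t+4\eta^2\|g_t\|^2.$$

The coefficient $t(t+2)$ is zero at $t=0$ and never exceeds $(t+1)^2$. Summing over $t<s$ therefore gives, for every $s\ge1$,

$$\sum_{t=0}^{s-1}(t+2)\Delta_t+\frac{(s+1)^2}{4\eta}\|e_s\|^2\le\eta\sum_{t=0}^{s-1}\|g_t\|^2.\tag{4}$$

For (a), apply Theorem 1, then $t/T\le(t+2)/(T+2)$ for $t\le T$, and then (4) with $s=T+1$:

$$R_T(\beta)\le R_T(\beta^*)\ \to_p\ \frac1T\sum_{t=1}^Tt\Delta_t\le\frac{T+1}{T+2}\,\eta L^2<\eta L^2.$$

The last inequality is strict, so $\mathbb P[R_T(\beta)\le\eta L^2]\to1$.

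For (b), Lemma 1 shows that (a) applies with $L=M/(1+\eta\sigma)<M/2$. □

Munro's appendix indexes the iterates before the update rather than after it, which replaces $\hat\beta^t$ by $\hat\beta^{t-1}$ in $R_T$. Theorem 2 holds in that convention too: use $(t+1)/T\le(t+2)/(T+1)$ for $t<T$, and (4) with $s=T$.

### A.4 Proof of Corollary 1

*Proof.* Take $s=T$ in (4). By Lemma 1 and $(1+\eta\sigma)^2\ge4\eta\sigma$,

$$\|e_T\|^2\le\frac{4\eta^2T}{(T+1)^2}\cdot\frac{M^2}{(1+\eta\sigma)^2}\le\frac{\eta M^2}{\sigma T}<\frac{2\eta M^2}{\sigma T}.$$

Theorem 1 gives $\|\beta^*-\hat\beta^T\|^2\to_p\|e_T\|^2$. □

### A.5 Proof of Proposition 1

*Proof.* Suppose that $B=\sup_x\|\nabla\Pi(x)\|$ is finite. Lemma 1 with $\eta=1/\sigma$ gives $2B\le B$, so $B=0$. Then $\Pi$ is constant, which contradicts (2). □

### A.6 Proof of Theorem 3

*Proof.* We construct an objective with a rounded kink. The path stays near the kink until the steps are small, and then oscillates around it.

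Let $\eta=1$ and $\gamma_t=2/(t+2)$, and fix a transcendental $\sigma\in(1,3/2)$. For $\delta>0$, take Example 1 with standard normal noise and

$$\Pi(x)=-\frac{\sigma x^2}{2}-\int_0^x\psi(u/\delta)\,du,\qquad\psi(u)=\max\{-1,\min\{1,u\}\}.$$

Assumptions 1 and 2 hold, $\beta^*=0$, and $\Pi(0)-\Pi(x)\ge|x|-\delta/2$. Fix an integer $N\ge1$, let $T=N+2N^2$, and take $\delta\le1/(N+1)$.

*The first $N$ steps.* On $[-\delta,\delta]$, the update (3) multiplies $b_t$ by $1-\gamma_t(\sigma+1/\delta)$. For $t<N$ this factor is below $-1$. Solving backward from $b_N=\delta$ therefore gives a starting point with $|b_t|\le\delta$ for all $t\le N$.

*The remaining steps.* Define

$$v_{N+1}=-\gamma_N,\qquad v_{t+1}=(1-\sigma\gamma_t)v_t-\gamma_t\operatorname{sign}(v_t)\quad(t>N).$$

By induction, $v_t$ is the value at $\sigma$ of a nonzero polynomial of degree $t-N-1$ with rational coefficients. Hence $v_t\ne0$. A second induction now shows that $b_t\to v_t$ as $\delta\to0$, for $N<t\le T$. Indeed $b_{N+1}=\delta-\gamma_N(1+\sigma\delta)$, and if $b_t\to v_t\neq0$, then $\psi(b_t/\delta)=\operatorname{sign}(v_t)$ for small $\delta$.

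For $t>N$ we have $0<\sigma\gamma_t<1$, so

$$|v_{t+1}|\le\max\{|v_t|,\gamma_t\},\qquad |v_t|+|v_{t+1}|\ge|v_{t+1}-v_t|\ge\gamma_t.\tag{5}$$

*The gradient bound.* The first inequality in (5) gives $|v_t|\le\gamma_N$. For small $\delta$, all of $b_0,\dots,b_T$ thus lie in $(-2\gamma_N,2\gamma_N)$. On this interval the gradient is bounded by $L=1+3\gamma_N$.

*The regret.* The second inequality in (5) gives

$$t|v_t|+(t+1)|v_{t+1}|\ge t\gamma_t\ge\frac{2N}{N+2}\qquad(t>N).$$

Group $N+1,\dots,T$ into $N^2$ consecutive pairs to obtain

$$\liminf_{\delta\to0}\ \frac1T\sum_{t=1}^Tt\big(\Pi(0)-\Pi(b_t)\big)\ge\frac{2N^2}{N+2N^2}\cdot\frac{N}{N+2}.$$

As $N\to\infty$, both the right side and $L$ tend to $1$. Choose $N$ so that the right side exceeds $\rho L^2$. Then choose $\delta$ so small that the gradient bound applies and the average on the left exceeds $\rho L^2$. By Theorem 1, this average is the limit in probability of $R_T(\beta^*)$. Hence $\mathbb P[R_T(\beta^*)\le\rho\,\eta L^2]\to0$. □
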